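\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand\bx{\mathbf x}
\newcommand\bz{\mathbf z}
\newcommand\bbe{\boldsymbol\beta}
\newcommand\E{\mathbb E}
\newcommand\real{\mathbb R}
\newcommand\indi{\mathbb I}
\newcommand\ii{\mathrm i}
\newcommand\ipw{\mathrm{ipw}}
\newcommand\Var{\operatorname{Var}}
\newcommand\tO{\widetilde O}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\newcommand\cV{\mathcal V}
\newcommand\cW{\mathcal W}
\newcommand\cD{\mathcal D}
\newcommand\cH{\mathcal H}
\newcommand\cR{\mathcal R}
\newcommand\cU{\mathcal U}
\newcommand\stat[1]{\medskip\noindent\textbf{#1}}
\newcommand\prf[1]{\medskip\noindent\textsc{#1}}
\newcommand\stp[1]{\smallskip\noindent\textit{#1}}

\begin{document}

\title{Marginal location in H\"older regression models with covariates and responses missing at random: two sharp variance bounds attained by one estimator}
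\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a regular marginal $M$-location parameter when the response and some covariates are jointly missing at random. The regression function has known H\"older order $s>0$, and the errors are independent of the covariates, with an arbitrary unknown law. The covariate density on $[0,1]^d$ is bounded above and below. The propensity is bounded below and is known, parametric, or estimable under a product rate condition. We introduce explicit variances $V_1\le V_2\le\cdots$, none larger than the best variance of inverse probability weighting, and construct an estimator whose studentized version is asymptotically normal, locally uniformly over the H\"older class. Its asymptotic variance is at most $V_J$, with $J=\max\{1,\lfloor d/(2s)\rfloor\}$. It equals $V_K$, with $K=1+\lfloor d/(4s)\rfloor$, if the true regression function also has H\"older order $d/4$. For sufficiently smooth positive error densities, both values are optimal: $V_J$ is the local minimax variance, and no one-sided confidence bound valid over the class can improve on $V_K$. For normal errors, under a nondegeneracy condition, $V_K<V_J$ exactly when $s\le d/6$. The estimator then beats the minimax variance at smooth regression functions while remaining minimax.
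\end{abstract}

\section{Introduction}

Consider a response $y\in\real$ and covariates $\bx\in[0,1]^d$ related by
\begin{equation}\label{model}
y=\mu(\bx)+\epsilon ,
\end{equation}
where $\epsilon$ is independent of $\bx$ and has an unknown law $F$. We ask neither for moments nor for symmetry of $F$. A subvector $\bz$ of $\bx$ is always recorded. The response and the other covariates are recorded only when an indicator $\delta$ equals one, and
\begin{equation}\label{mar}
\mathbb P(\delta=1\mid \bx,y)=p(\bz).
\end{equation}
From $n$ independent observations we wish to estimate an $M$-location parameter $\theta$ of the marginal law $Q_y$ of $y$.

Bianco, Boente, Gonz\'alez-Manteiga and P\'erez-Gonz\'alez (2020) studied three estimators for this problem. For a general $\mu$, their smallest asymptotic variance is that of inverse probability weighting (\textsc{ipw}) with a kernel propensity estimator, given in their Theorem 3.1.1(c). We call it $V_{\ipw}$. It makes no use of (\ref{model}). Their convolution estimator does use (\ref{model}), but its limit law (Theorem 3.2.1) is obtained for parametric $\mu$ only. Their augmented estimator is shown to be consistent.

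When only responses are missing, parametric regression models were used by M\"uller (2009) to gain efficiency, and by Sued and Yohai (2013) and Cantoni and de Luna (2018) for robust estimation. For nonparametric $\mu$, classical efficiency theory is developed in M\"uller \textsl{et al.} (2006) and Schulz (2010). Schick and Wefelmeyer (2013) estimate the response density efficiently from complete data, for $d=1$ and an increasing, twice differentiable $\mu$. Chown and M\"uller (2013) estimate the error distribution efficiently when the H\"older order of $\mu$ exceeds $3d/2$. These results do not say how much (\ref{model}) can contribute when $\mu$ is rough compared with the dimension.

We address this question for every H\"older order $s>0$. The answer involves variances $V_1\le V_2\le\dots\le V_{\ipw}$ and the two integers
\begin{equation}\label{JK}
J=\max\Big\{1,\Big\lfloor \frac d{2s}\Big\rfloor\Big\},\qquad K=1+\Big\lfloor \frac d{4s}\Big\rfloor .
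\end{equation}
We have $K\le J$, with strict inequality exactly when $s\le d/6$. The first values are
\[
\begin{array}{c|ccccc}
s/d&(1/4,\infty)&(1/6,1/4]&(1/8,1/6]&(1/10,1/8]&(1/12,1/10]\\\hline
J&1&2&3&4&5\\
K&1&2&2&3&3
\end{array}
\]
Assume that the functional is regular, the covariate density is bounded above and below, and the propensity is bounded below and suitably estimable. Theorem 3.1 gives an estimator, depending on $s$, whose Wald intervals are valid locally uniformly over the H\"older class. Its asymptotic variance is at most $V_J$, and is $V_K$ when $\mu$ also has order $d/4$. For bisquare functionals, both values are strictly below $V_{\ipw}$ as soon as $\mu$ is not constant and $F$ has full support.

For sufficiently smooth positive error densities, neither value can be improved. Theorem 4.1 shows that $V_J$ is the local asymptotic minimax variance. Theorem 4.2 shows that a procedure valid over the class cannot do better than $V_K$ at the true distribution, however smooth $\mu$ is. There are two bounds because fine oscillations of $\mu$ can imitate a dependence on $\bx$ of the first $J$ moments of the error. Those that act beyond order $K$ leave a trace in pairs of close observations, and our estimator tests for this trace.

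Several ingredients are borrowed. Orthogonality to higher derivatives of a density goes back to Bhattacharyya (1946), and is used against nuisance bias by Waterman and Lindsay (1996) and Bonhomme \textsl{et al.} (2024). Mackey \textsl{et al.} (2018) and Jin \textsl{et al.} (2025) obtain higher order orthogonality from independent noise in partially linear models. Bias removal by a Taylor expansion on independent subsamples is taken from Nemirovski (2000) and Koltchinskii and Li (2023). Testing at many scales follows Spokoiny (1996), and testing smoothness before choosing a confidence set follows Hoffmann and Nickl (2011). Moment matching priors on rough regression functions appear in Wang \textsl{et al.} (2008) and Shen \textsl{et al.} (2020). The testing argument in Theorem 4.2 is that of Pfanzagl (1970).

Section 2 defines the functional and the variances $V_j$. Section 3 presents the estimator and its asymptotic distribution, Section 4 gives the lower bounds, and Section 5 has some final remarks. The proofs are in the Appendix.

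\section{Notation and preliminaries}

Let $\rho$ and $\rho_0$ be loss functions with derivatives $\psi$ and $\psi_0$, and let $0<b_0<1$. For a law $Q$, let $S(Q,a)$ solve $\int\rho_0\{(y-a)/S(Q,a)\}\,dQ=b_0$. Its minimum over $a$ is the dispersion $S(Q)$, attained at $\theta_S(Q)$. The $M$-location $T_\rho(Q)$ minimizes $\int\rho\{(y-a)/S(Q)\}\,dQ$. Put $\bbe(Q)=(T_\rho(Q),S(Q),\theta_S(Q))^\top$, $\bbe_0=\bbe(Q_y)$ and $\theta=T_\rho(Q_y)$. The estimating function is
\[
\Psi(y,\bbe)=\Big(\psi\Big(\frac{y-\beta_1}{\beta_2}\Big),\ \rho_0\Big(\frac{y-\beta_3}{\beta_2}\Big)-b_0,\ \psi_0\Big(\frac{y-\beta_3}{\beta_2}\Big)\Big)^{\top}.
\]
Let $A=\E\,\partial_{\bbe}\Psi(y,\bbe_0)$. The influence function $g(y)$ of $T_\rho$ is the first coordinate of $-A^{-1}\Psi(y,\bbe_0)$.

We write $\|\cdot\|_s$ for the H\"older norm on $[0,1]^d$. It bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constant, with exponent $s-\lceil s\rceil+1$, of the highest ones. Throughout, $P=(P_\bx,\mu,F,p)$ is a fixed distribution satisfying (\ref{model}), (\ref{mar}) and the following assumptions.
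\begin{itemize}
\item[\textbf{A1}] $\inf p>0$, and $P_\bx$ has a density on $[0,1]^d$ bounded away from $0$ and $\infty$.
\item[\textbf{A2}] $\|\mu\|_s<\infty$.
\item[\textbf{A3}] The functional $\bbe$ is weakly continuous at $Q_y$, and $\int\Psi(y,\bbe(Q))\,dQ=0$ for $Q$ near $Q_y$. The functions $\Psi$ and $\partial_{\bbe}\Psi$ are bounded and uniformly continuous for $y\in\real$ and $\bbe$ near $\bbe_0$. The matrix $A$ is invertible, and $\E\{g(y)\mid\bx\}$ is not almost surely zero.
\end{itemize}
Tukey's bisquare functions have the smoothness required in \textbf{A3}.

Let $r(\bz)=\E\{g(y)\mid\bz\}$ and
\[
\varphi=\frac{\delta}{p(\bz)}\{g(y)-r(\bz)\}+r(\bz),\qquad V_{\ipw}=\E\varphi^2 .
\]
Theorem 3.1.1(c) of Bianco \textsl{et al.} (2020) assumes that $\E\psi\{(y-\theta)/\varsigma\}=0$ for all $\varsigma>0$. In that case $V_{\ipw}$ is their variance $\varsigma_0^2\upsilon^{(3)}_{\ipw}$. We do not need that assumption.

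For $j\ge1$, let $\cV_j$ be the closure in $L^2(F)$ of the bounded smooth functions $v$ with bounded derivatives such that
\begin{equation}\label{orth}
\E\,v^{(\nu)}(\epsilon)=0,\qquad 0\le\nu\le j .
\end{equation}
Let $\Pi_j$ be the orthogonal projection onto $\cV_j$. With $g_\bx(e)=g(\mu(\bx)+e)$, $\bar g(e)=\E\,g_\bx(e)$ and $\bar p=\E\delta$, define
\begin{equation}\label{Vj}
W_j(\bx,\cdot)=\Pi_j\Big(\frac{g_\bx}{p(\bz)}-\frac{\bar g}{\bar p}\Big),\qquad
V_j=V_{\ipw}-\E\{\delta\,W_j^2(\bx,\epsilon)\}.
\end{equation}

\stat{Proposition 2.1.} \textsl{Under \textbf{A1} to \textbf{A3}, $0<V_1\le V_2\le\dots\le V_{\ipw}$. Moreover:}
\begin{itemize}
\item[a)] \textsl{If $\rho$ and $\rho_0$ are bisquare functions, $F$ has support $\real$ and $\mu$ is not constant, then $V_j<V_{\ipw}$ for every $j$.}
\item[b)] \textsl{If $F=N(0,\sigma^2)$ and $\wt g(u)=\E\,g(u+\epsilon)$, then
\[
V_{\ipw}-V_j=\sum_{\nu>j}\frac{\sigma^{2\nu}}{\nu!}\,
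\E\Big[p(\bz)\Big\{\frac{\wt g^{(\nu)}(\mu(\bx))}{p(\bz)}-\frac{\E\,\wt g^{(\nu)}(\mu(\bx))}{\bar p}\Big\}^2\Big].
\]
If, in addition, the conditional law of $\mu(\bx)$ given $p(\bz)$ has no atoms, then $V_j$ increases strictly to $V_{\ipw}$.}
\end{itemize}

To state uniform results, fix a propensity model containing $p$; it may consist of $p$ alone. Let $\cU_s(\eta,L)$ be the set of $P'=(P'_\bx,\mu',F',p')$ such that $p'$ is in that model, $\|\mu'\|_s\le L$, the density of $P'_\bx$ lies in $[1/L,L]$, and
\[
\|P'_\bx-P_\bx\|_{\rm TV}+\|\mu'-\mu\|_\infty+\|F'-F\|_{\rm TV}+\|p'-p\|_\infty\le\eta .
\]
We call $(P_n)$ an \emph{$s$-sequence} if $P_n\in\cU_s(\eta_n,L)$ for some $L<\infty$ and $\eta_n\to0$. Along such a sequence, the sample of size $n$ is drawn from $P_n$, and $\bbe_n$ and $\theta_n$ denote the parameters of $P_n$. A \emph{loss} is a bounded, continuous, nonnegative function $\ell(u)$ that is a nondecreasing function of $|u|$. We put $\cR(V)=\E\,\ell(\sqrt V Z)$ with $Z\sim N(0,1)$.

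\section{A regression corrected marginal $M$-estimator}

Fix $s_1\ge s$ such that
\begin{equation}\label{s1}
2s_1+(K-1)s>d/2 .
\end{equation}
The choice $s_1=\max\{s,d/4\}$ always qualifies. In this section we take $s\le s_1\le d$, since replacing a larger exponent by $d$ affects neither (\ref{JK}) nor (\ref{s1}). Put $m=\lceil\log n\rceil$ and $n_0=\lfloor n/m\rfloor$. A statistic that is undefined on some sample is given an arbitrary fixed value there.

\subsection{The initial estimator}

We start from an augmented \textsc{ipw} estimator, cross-fitted as in Chernozhukov \textsl{et al.} (2018). Split the sample in halves. For $i$ in one half, let $\wh p$ and $\wh G(\cdot\mid\bz)$ be estimators of the propensity and of the conditional law of $y$, computed from the other half, where $\wh G(\cdot\mid\bz)$ is a probability measure. Set
\[
\wh\Psi_i(\bbe)=\frac{\delta_i}{\wh p(\bz_i)}\Psi(y_i,\bbe)+\Big(1-\frac{\delta_i}{\wh p(\bz_i)}\Big)\int\Psi(y,\bbe)\,\wh G(dy\mid\bz_i).
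\]
Let $\wh Q_{\ipw}$ be the probability measure with masses proportional to $\delta_i/\wh p(\bz_i)$ at the $y_i$. Let $\wt\bbe$ be the zero of $\sum_i\wh\Psi_i$ nearest to $\bbe(\wh Q_{\ipw})$, and let $\wt\theta$ be its first coordinate. Let $\wh\varphi_i$ be the first coordinate of $-\wt A^{-1}\wh\Psi_i(\wt\bbe)$, where $\wt A=n^{-1}\sum_i\partial_{\bbe}\wh\Psi_i(\wt\bbe)$.

Write $\Gamma_n(\bz)=\E_{P_n}\{\Psi(y,\bbe_n)\mid\bz\}$ and $\wh\Gamma(\bz)=\int\Psi(y,\bbe_n)\wh G(dy\mid\bz)$. We assume the following.
\begin{itemize}
\item[\textbf{N}] Along every $s$-sequence, $\|\wh p-p_n\|_\infty=o_P(1)$, and this also holds when $\wh p$ is computed from $n_0$ observations. For the half-sample estimators, with norms in $L^2(P_n)$,
\[
\|\wh\Gamma-\Gamma_n\|_2=o_P(1),\qquad \|\wh p-p_n\|_2\,\|\wh\Gamma-\Gamma_n\|_2=o_P(n^{-1/2}).
\]
\end{itemize}
Let $g_n$ be the first coordinate of $-A^{-1}\Psi(\cdot,\bbe_n)$, and define $\varphi_n$ as $\varphi$, with $g_n$ and $P_n$ in place of $g$ and $P$.

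\stat{Proposition 3.1.} \textsl{Assume \textbf{A1} to \textbf{A3} and consider any $s$-sequence.}
\begin{itemize}
\item[a)] \textsl{Under \textbf{N}, $\wt\theta-\theta_n=n^{-1}\sum_i\varphi_{n,i}+o_P(n^{-1/2})$, $n^{-1}\sum_i(\wh\varphi_i-\varphi_{n,i})^2=o_P(1)$ and $\E_{P_n}\varphi_n^2\to V_{\ipw}$.}
\item[b)] \textsl{Let $\wh G(\cdot\mid\bz)$ be the empirical law of the observed responses in the cube containing $\bz$, in a grid of side $1/\lceil n^{1/(2d)}\rceil$. Then $\|\wh\Gamma-\Gamma_n\|_2=o_P(1)$.}
\end{itemize}

By b), condition \textbf{N} holds with no further smoothness when $p$ is known, or when a parametric fit converges uniformly at the root-$n$ rate along $s$-sequences.

\subsection{The correction of order $j$}

Choose $\gamma\in(0,1/3)$ so small that
\begin{equation}\label{gamma}
\begin{gathered}
(1-\gamma)\frac sd>\frac\gamma2,\qquad (1-\gamma)\frac{(J+1)s}d>\frac12+\gamma,\qquad
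\frac{2(1-\gamma)s_1+(K-1)s}d>\frac12+\gamma,\\
(1+2\gamma)\{d/2-(K-1)s\}<(1-3\gamma)(K+1)s .
\end{gathered}
\end{equation}
All four inequalities hold at $\gamma=0$, where the last one reads $Ks>d/4$. Let $R=\lceil2/\gamma\rceil$. Set aside disjoint blocks $\cD_0,\dots,\cD_{R+1}$ of $n_0$ observations each, and call the remaining observations $\cD$.

We locate $\mu$ through the phase of $\E(e^{\ii\omega y}\mid\bx)$, with $\omega=1/m$, which requires no moments. Partition $[0,1]^d$ into dyadic \emph{cells} of side $h_0$, where $h_0^d\asymp n^{\gamma-1}$. In a cell, let $\mathbf v(\bx)$ list the monomials of degree at most $d$, in coordinates rescaled to the unit cube. For $0\le q\le R$, form the matrix $(n_0h_0^d)^{-1}\sum\mathbf v(\bx_i)\mathbf v(\bx_i)^\top$ over the complete cases of $\cD_q$ in the cell. If its eigenvalues lie in $[1/m,m]$, let $\wh M_q$ on that cell be the least squares fit of $e^{\ii\omega y_i}$ on $\mathbf v(\bx_i)$. Otherwise put $\wh M_q=0$ there.

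Let $H_0=1$. For an integer $l\ne0$ and $w\in\mathbb C$, let $H_l(w)=\kappa(|w|)(\bar w/|w|)^l$, where $\kappa$ is smooth, vanishes on $[0,1/4]$ and equals one on $[1/2,\infty)$. Regarding $\mathbb C$ as $\real^2$, define
\[
\wh H_l(\bx)=\sum_{q=0}^R\frac1{q!}\,D^qH_l(\wh M_0)\big[\wh M_1-\wh M_0,\dots,\wh M_q-\wh M_0\big],
\]
with all smoothers evaluated at $\bx$. Up to a constant phase, $e^{\ii l\omega y}\wh H_l(\bx)$ estimates $e^{\ii l\omega\epsilon}$.

Next, partition $[0,1]^d$ into $m^d$ \emph{boxes} $B$ of side $1/m$. For $|l|\le m^2$, let $\wh U_{B,l}$ be the average of $\indi_B(\bx_i)e^{\ii l\omega y_i}\wh H_l(\bx_i)$ over the complete cases of $\cD_{R+1}$, and let $\wh\chi_l=\sum_B\wh U_{B,l}$. An array $c=(c_{B,l})$ is \emph{feasible of order $j$} if $c_{B,-l}=\bar c_{B,l}$, $|c_{B,l}|\le m$, and
\begin{equation}\label{feas}
\sum_l c_{B,l}\,l^\nu\,\wh\chi_l=0\quad(\text{all }B,\ 0\le\nu\le j),\qquad\quad
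\sum_B c_{B,l}\,\wh U_{B,0}=0\quad(\text{all }l).
\end{equation}
The first constraints are sample versions of (\ref{orth}). The second ones centre the correction in $\bx$. A feasible array defines the real function
\[
W^c(\bx,y)=\sum_B\sum_{|l|\le m^2}c_{B,l}\,\indi_B(\bx)\,e^{\ii l\omega y}\wh H_l(\bx).
\]
From $\cD_0$ alone, compute $\wh p$, the \textsc{ipw} distribution, and from the latter the plug-in estimators of $\bbe_0$, $A$ and $g$. Put $\wh Y=\wh g(y)/\wh p(\bz)$. Let $\wh W_j=W^{\wh c}$, where $\wh c$ is the minimizer of least norm of
\[
\sum_{i\in\cD_{R+1}}\delta_i\{\wh Y_i-W^c(\bx_i,y_i)\}^2
\]
over the feasible arrays of order $j$. This problem is convex, and $c=0$ is always feasible.

\subsection{Choice of the order and asymptotic distribution}

If $K=J$, put $\wh\jmath=J$. Otherwise, let $\cH$ be the set of powers $h$ of $1/2$ with $h\le n^{-1/d}$ and $h^{(K+1)s}\ge n^{-1/2-\gamma}$. For $h\in\cH$, $q\in\{0,1\}$ and the dyadic cubes $I$ of side $h$, define
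\[
Z_{q,I}=\frac1{n_0}\sum_{i\in\cD_{q+2}}\delta_i\,\indi_I(\bx_i)\{e^{\ii\omega y_i}-\wh M_q(\bx_i)\},\qquad
\wh E_h=h^{-d}\,\mathrm{Re}\sum_I Z_{0,I}\overline{Z}_{1,I}.
\]
Thus $\wh E_h$ measures the correlation between residuals at distance about $h$. Put $\wh\jmath=K$ if
\begin{equation}\label{test}
\wh E_h\le t_h:=n^{-1/2-\gamma}\,h^{-(K-1)s}\qquad\text{for all }h\in\cH,
\end{equation}
and $\wh\jmath=J$ otherwise. With $[\cdot]_n$ denoting truncation to $[-n^{-1/4},n^{-1/4}]$, our estimators are
\[
\wh\theta=\wt\theta-\Big[\frac1n\sum_{i\in\cD}\delta_i\wh W_{\wh\jmath}(\bx_i,y_i)\Big]_n,\qquad
\wh\sigma^2=\frac1n\sum_{i\in\cD}\{\wh\varphi_i-\delta_i\wh W_{\wh\jmath}(\bx_i,y_i)\}^2 .
\]

\stat{Theorem 3.1.} \textsl{Assume \textbf{A1} to \textbf{A3} and \textbf{N}, and let $\ell$ be a loss.}
\begin{itemize}
\item[a)] \textsl{Along every $s$-sequence, $\sqrt n(\wh\theta-\theta_n)/\wh\sigma\to N(0,1)$ in distribution, $\wh\sigma^2\le V_J+o_P(1)$, and
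\[
\limsup_{n\to\infty}\E_{P_n}\ell\{\sqrt n(\wh\theta-\theta_n)\}\le\cR(V_J).
\]}
\item[b)] \textsl{If $\|\mu\|_{s_1}<\infty$, then along every $s_1$-sequence the same holds with $V_K$ in place of $V_J$. Under $P$ itself, $\sqrt n(\wh\theta-\theta)\to N(0,V_K)$ in distribution and $\wh\sigma^2\to V_K$ in probability.}
\end{itemize}

\stat{Remark 3.1.} For every data set, $|\wh\theta-\wt\theta|\le n^{-1/4}$. Hence $\wh\theta$ has the finite sample breakdown point of $\wt\theta$, and it is consistent whenever $\wt\theta$ is, even if (\ref{model}) is false. The proof uses the initial estimator only through Proposition 3.1(a), so any other estimator with those properties can be corrected in the same way.

\section{Optimality}

The lower bounds need a smooth error density.
\begin{itemize}
\item[\textbf{B}] $F$ has a positive density $f\in C^{J+1}(\real)$, and $\int(f^*/f_*)^q f^*<\infty$ for every $q\ge0$, where
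\[
f^*(e)=\max_{0\le\nu\le J+1}\ \sup_{|u|\le1}|f^{(\nu)}(e+u)|,\qquad f_*(e)=\inf_{|u|\le1}f(e+u).
\]
\end{itemize}
The normal, logistic and Student laws, including the Cauchy law, satisfy \textbf{B}. Both lower bounds hold even if the propensity is known.

\stat{Theorem 4.1.} \textsl{Under \textbf{A1} to \textbf{A3} and \textbf{B}, for every loss $\ell$,
\[
\lim_{L\to\infty}\ \lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P'\in\cU_s(\eta,L)}\E_{P'}\ell\{\sqrt n(T_n-\theta(P'))\}\ \ge\ \cR(V_J),
\]
where the infimum is over all estimators. If \textbf{N} also holds, there is equality, and $\wh\theta$ attains the bound.}

\medskip
Let $0<\alpha<1$. A statistic $U_n$ is an \emph{honest upper bound of level $1-\alpha$} if $\liminf_n\mathbb P_{P_n}(\theta_n\le U_n)\ge1-\alpha$ along every $s$-sequence. Honest lower bounds are defined symmetrically. An estimator is \emph{median unbiased over the class} if it is both an honest upper bound and an honest lower bound of level $1/2$. This covers every estimator whose studentized version tends to $N(0,1)$ along all $s$-sequences. Let $\Phi$ be the standard normal distribution function.

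\stat{Theorem 4.2.} \textsl{Assume \textbf{A1} to \textbf{A3} and \textbf{B}.}
\begin{itemize}
\item[a)] \textsl{Every honest upper bound of level $1-\alpha$ satisfies, under the fixed distribution $P$,
\[
\liminf_{n\to\infty}\mathbb P_P\{\sqrt n(U_n-\theta)\ge u\}\ \ge\ \Phi\big\{\Phi^{-1}(1-\alpha)-u/\sqrt{V_K}\big\}\qquad\text{for all }u>0 .
\]
The symmetric statement holds for lower bounds.}
\item[b)] \textsl{If $T_n$ is median unbiased over the class, then $\liminf_n\E_P\,\ell\{\sqrt n(T_n-\theta)\}\ge\cR(V_K)$ for every loss $\ell$.}
\item[c)] \textsl{If \textbf{N} holds and $\|\mu\|_{s_1}<\infty$, then $\wh\theta+\Phi^{-1}(1-\alpha)\wh\sigma/\sqrt n$ is honest and $\wh\theta$ is median unbiased over the class. They attain equality in a) and b), respectively.}
\end{itemize}

\stat{Remark 4.1.} Suppose that the $V_j$ increase strictly, as in Proposition 2.1(b), and that \textbf{B} and \textbf{N} hold. If $s\le d/6$, then $V_K<V_J$. So $\wh\theta$ is locally minimax, yet its variance is below the minimax value whenever $\|\mu\|_{s_1}<\infty$. For a real parameter in a regular parametric model, such superefficiency forces a larger local maximum risk, as with Hodges' estimator.

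For example, let $d/8<s\le d/6$ and $s_1=d/4$. The minimax variances of the two classes are $V_3$ and $V_2$, and $\wh\theta$ attains both. In contrast, when $s\le d/4$, no estimator that is median unbiased over the class attains $V_1$, even at an infinitely differentiable $\mu$.

\section{Final remarks}

Under the conditions of Theorem 3.1 and Proposition 2.1(a), any positive H\"older order of $\mu$ allows a strict improvement on \textsc{ipw}. Under \textbf{B}, the best possible improvement is determined exactly, both in the local worst case and at smooth regression functions. Complete data are included by taking $p=1$.

The order $s$ must be specified, although too small a value costs only efficiency. We do not claim that (\ref{s1}) is the weakest condition under which $V_K$ is attainable. If a parametric model for $\mu$ is known to hold, our lower bounds do not apply, and a convolution estimator may have a smaller variance. The limiting influence function $\varphi-\delta W_j$ need not be bounded, although the correction itself is. Finally, the tuning constants were chosen for the proofs, and we have not studied finite sample performance.

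\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \textsl{Sankhy\=a}, \textbf{8}, 1--14.
\item Bianco, A.; Boente, G.; Gonz\'alez-Manteiga, W. and P\'erez-Gonz\'alez, A. (2020). Robust location estimators in regression models with covariates and responses missing at random. arXiv:2005.03511.
\item Bonhomme, S.; Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Cantoni, E. and de Luna, X. (2018). Robust semiparametric inference with missing data. arXiv:1803.08764.
\item Chernozhukov, V.; Chetverikov, D.; Demirer, M.; Duflo, E.; Hansen, C.; Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textsl{Econometrics Journal}, \textbf{21}, C1--C68.
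\item Chown, J. and M\"uller, U. (2013). Efficiently estimating the error distribution in nonparametric regression with responses missing at random. \textsl{Journal of Nonparametric Statistics}, \textbf{25}, 665--677.
\item Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. \textsl{Annals of Statistics}, \textbf{39}, 2383--2409.
\item Jin, J.; Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
\item Mackey, L.; Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \textsl{Proceedings of the 35th International Conference on Machine Learning}.
\item M\"uller, U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \textsl{Annals of Statistics}, \textbf{37}, 2245--2277.
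\item M\"uller, U.; Schick, A. and Wefelmeyer, W. (2006). Imputing responses that are not missing. In \textsl{Probability, Statistics and Modelling in Public Health}, 350--363. Springer.
\item Nemirovski, A. (2000). Topics in non-parametric statistics. \textsl{Lecture Notes in Mathematics}, \textbf{1738}. Springer.
\item Pfanzagl, J. (1970). On the asymptotic efficiency of median unbiased estimates. \textsl{Annals of Mathematical Statistics}, \textbf{41}, 1500--1509.
\item Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. \textsl{Bernoulli}, \textbf{19}, 2250--2276.
\item Schulz, M. (2010). \textsl{Effizientes Sch\"atzen von Erwartungswerten im nichtparametrischen Regressionsmodell mit fehlenden Zielvariablen}. Doctoral thesis, Universit\"at zu K\"oln.
\item Shen, Y.; Gao, C.; Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \textsl{Annals of Statistics}, \textbf{48}, 3589--3618.
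\item Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. \textsl{Annals of Statistics}, \textbf{24}, 2477--2498.
\item Sued, M. and Yohai, V. (2013). Robust location estimation with missing data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111--132.
\item van der Vaart, A. and Wellner, J. (1996). \textsl{Weak Convergence and Empirical Processes}. Springer.
\item Wang, L.; Brown, L.; Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \textsl{Annals of Statistics}, \textbf{36}, 646--664.
\item Waterman, R. and Lindsay, B. (1996). Projected score methods for approximating conditional scores. \textsl{Biometrika}, \textbf{83}, 1--13.
\end{description}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

The letter $C$ denotes constants that do not depend on $n$. The symbols $\tO$ and $\tO_P$ mean $O$ and $O_P$ up to a fixed power of $\log n$. We write $P^1$ and $P_n^1$ for the laws given $\delta=1$. Under them, $\bx$ and $\epsilon$ remain independent, the error law is unchanged, and the density of $\bx$ is bounded above and below.

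\subsection{The variances and the initial estimator}

The functionals $v\mapsto\E v^{(\nu)}(\epsilon)$, $0\le\nu\le j$, are linearly independent on $C_c^\infty$. Indeed, a linear relation makes a polynomial times the characteristic function of $F$ vanish, and the latter is nonzero near the origin. So there are \emph{dual functions} $w_0,\dots,w_j\in C_c^\infty$ with $\E w_i^{(\nu)}(\epsilon)=\indi\{i=\nu\}$. For any bounded smooth $v$ with bounded derivatives, $v-\sum_\nu\E\{v^{(\nu)}(\epsilon)\}w_\nu$ satisfies (\ref{orth}). Hence $\cV_j$ has codimension at most $j+1$. Applying this correction to smooth truncations shows that the compactly supported solutions of (\ref{orth}) are dense in $\cV_j$.

Let $\cW_j\subset L^2(P^1)$ be the closed span of the products $u(\bx)v(\epsilon)$ with $\int u\,dP^1=0$ and $v\in\cV_j$. Let $Y=g(y)/p(\bz)$. Its mean given $\epsilon$ under $P^1$ is $\bar g(\epsilon)/\bar p$, so $W_j$ is the projection of $Y$ onto $\cW_j$. For any $W(\bx,\epsilon)$ with $\E(W\mid\bx)=0$, with norms in $L^2(P^1)$,
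\begin{equation}\label{var}
\E(\varphi-\delta W)^2=\E\varphi^2+\bar p\,(\|Y-W\|^2-\|Y\|^2),\qquad
\E(\varphi-\delta W)^2\ge\E\big[\E\{g(y)\mid\bx\}^2\big].
\end{equation}
The identity holds because $\delta W$ is orthogonal to functions of $(\delta,\bx)$. The inequality follows by conditioning on $\bx$. In particular,
\begin{equation}\label{proj}
V_j=\E(\varphi-\delta W_j)^2=\E\{\varphi(\varphi-\delta W_j)\}.
\end{equation}

\prf{Proof of Proposition 2.1.} The spaces $\cW_j$ decrease, so (\ref{var}) and \textbf{A3} give the first claim. Since $\partial_y\Psi=-\partial_{\bbe}\Psi\,(1,0,1)^\top$, we have $\E g'(y)=1$, and $g$ is not constant.

a) If $W_j=0$, then almost all $g_\bx$ lie in the finite dimensional space spanned by $\bar g$ and $\cV_j^\perp$. The support of $\mu(\bx)$ is a nondegenerate interval, $F$ has full support and $g$ is continuous. So infinitely many translates of $g$ span a finite dimensional space of continuous functions. But $g$ is a constant plus a nonzero function of compact support, and distinct translates of the latter are linearly independent. This is a contradiction.

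b) Here $\cV_j$ is the closed span of the Hermite polynomials of degree greater than $j$. Integration by parts shows that the coefficient of $g_\bx$ on the orthonormal one of degree $\nu$ is $\sigma^\nu\wt g^{(\nu)}(\mu(\bx))/\sqrt{\nu!}$. Parseval's identity gives the series. Its $\nu$th term vanishes only if $\wt g^{(\nu)}(\mu(\bx))$ is a constant multiple of $p(\bz)$. Now $\wt g$ is bounded, analytic and not constant, so $\wt g^{(\nu)}$ is not constant and has countable level sets. The absence of atoms therefore makes every term positive. \hfill$\square$

\prf{Proof of Proposition 3.1.} The law of $(\bx,\epsilon,\delta)$ converges in total variation. Also $\bbe_n\to\bbe_0$, and $\Psi(\mu_n(\bx)+e,\bbe_n)\to\Psi(\mu(\bx)+e,\bbe_0)$ uniformly. Let $\Gamma(\bz)=\E_P\{\Psi(y,\bbe_0)\mid\bz\}$. It follows that $\E_{P_n}\{w(\bz)(\Gamma_n-\Gamma)\}\to0$ uniformly over $|w|\le1$. By boundedness, $\|\Gamma_n-\Gamma\|_2\to0$, and hence $\E_{P_n}\varphi_n^2\to V_{\ipw}$.

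a) Condition on the training half, and compare $\wh\Psi_i(\bbe_n)$ with the same expression built from $p_n$ and $\Gamma_n$. The difference has second moment $o_P(1)$ and mean
\[
\int(p_n/\wh p-1)(\Gamma_n-\wh\Gamma)\,dP_n=o_P(n^{-1/2}).
\]
So the two sample averages differ by $o_P(n^{-1/2})$, and both are $O_P(n^{-1/2})$.

In the same way, $n^{-1}\sum_i\partial_{\bbe}\wh\Psi_i(\bbe_0)\to A$ in probability. By uniform continuity, with probability tending to one this derivative stays within $(2\|A^{-1}\|)^{-1}$ of $A$ on a fixed small ball around $\bbe_0$. The contraction principle then gives a unique zero in that ball, at distance $O_P(n^{-1/2})$ from $\bbe_n$. Since $\wh Q_{\ipw}\to Q_y$ weakly in probability, this zero is $\wt\bbe$. The mean value theorem gives the expansion. The claim on $\wh\varphi_i$ follows from the second moment bound, $\wt\bbe-\bbe_n=o_P(1)$ and $\wt A\to A$.

b) The expected numbers of complete cases per cube tend to infinity uniformly. So $\wh\Gamma$ differs by $o_P(1)$ in $L^2$ from the cube averages of $\Gamma_n$ under $P_n^1$. Averaging is a contraction of $L^2(P_n^1)$, and it converges uniformly on continuous functions. It remains to use $\|\Gamma_n-\Gamma\|_2\to0$ and to approximate $\Gamma$ by a continuous function. \hfill$\square$

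\subsection{Proof of Theorem 3.1}

Fix an $s$-sequence. In this subsection expectations refer to $P_n$, and $\|\cdot\|$ is the norm of $L^2(P_n^1)$. There are $\tO(1)$ boxes, frequencies and scales, so second moment bounds for single indices give $\tO_P$ bounds for their maximum.

\stat{Lemma A.1.} \textsl{For each cell $I$, let $X_I$ be a bounded statistic that depends only on the complete cases falling in $I$ and on their indices. Then $\Var(\sum_IX_I)\le2\sum_I\Var X_I$.}

\prf{Proof.} For one observation, let $\Omega_I$ be the event that it is complete and falls in $I$, with probability $\pi_I$. Let $\mathsf P_I$ be the conditional expectation that retains the observation on $\Omega_I$ and averages over the complement. For centred $u$,
\[
\E(\mathsf P_Iu)^2=\E(u^2\indi_{\Omega_I})+\frac{\{\E(u\indi_{\Omega_I})\}^2}{1-\pi_I}\le\E(u^2\indi_{\Omega_I})+\pi_I\E u^2 .
\]
Thus $\sum_I\mathsf P_I\le2\,\mathrm{Id}$ on centred functions. Let $\mathcal F_I$ be the $\sigma$-field of the data in $I$. On each nonconstant component of the Hoeffding decomposition, $\E(\cdot\mid\mathcal F_I)$ is a tensor power of $\mathsf P_I$, which is at most $\mathsf P_I\otimes\mathrm{Id}$. So $X=\sum_IX_I$ satisfies $\sum_I\Var\E(X\mid\mathcal F_I)\le2\Var X$. Finally,
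\[
\Var X=\sum_I\mathrm{Cov}\{X_I,\E(X\mid\mathcal F_I)\}\le\Big(\sum_I\Var X_I\Big)^{1/2}(2\Var X)^{1/2}.\tag*{$\square$}
\]

Let $\chi$ be the characteristic function of $F_n$, and put
\[
M(\bx)=\chi(\omega)e^{\ii\omega\mu_n(\bx)},\qquad M^\circ=\E\wh M_0,\qquad\Delta=M-M^\circ .
\]
The function $M$ has bounded H\"older norm of order $s$, and $M^\circ$ is a polynomial of degree at most $d$ on each cell.

By the density bounds and Bernstein's inequality, the eigenvalue condition in a cell fails with probability smaller than any power of $1/n$. When it holds, $\wh M_q(\bx)=\sum_i\varpi_ie^{\ii\omega y_i}$, where the weights reproduce polynomials and satisfy $\sum|\varpi_i|=\tO(1)$ and $\sum\varpi_i^2=\tO(n^{-\gamma})$. Taylor's formula, Hoeffding's inequality and the first condition in (\ref{gamma}) then give, for every fixed $k$,
\begin{equation}\label{smooth}
\|\Delta\|_\infty=\tO(h_0^s)=\tO(n^{-\gamma/2}),\qquad
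\sup_\bx\E|\wh M_q(\bx)-M^\circ(\bx)|^k=\tO(n^{-k\gamma/2}).
\end{equation}
Along an $s_1$-sequence, also $\|\Delta\|_\infty=\tO(h_0^{s_1})$. The derivatives of $H_l$ of any fixed order are $\tO(1)$. Hence $\wh M_q$, $\wh H_l$ and all feasible $W^c$ are bounded by a deterministic $\tO(1)$.

Since $\chi(\omega)\to1$, we have $|M^\circ|>3/4$ for large $n$. With $\vartheta=\arg\chi(\omega)$, write
\[
M^\circ/|M^\circ|=e^{\ii\vartheta}e^{\ii\omega(\mu_n+b)},\qquad |b(\bx)|\le Cm|\Delta(\bx)| .
\]
The function $b$ is not random. Multiplying $\wh H_l$ by $e^{\ii l\vartheta}$ and $c_{B,l}$ by $e^{-\ii l\vartheta}$ changes neither feasibility nor $W^c$. We may therefore take $\vartheta=0$.

\stat{Lemma A.2.} \textsl{For fixed $j\ge1$, $\ \int\wh W_j\,dP_n^1=\tO_P\big(n^{-(1+\gamma)/2}+\int|\Delta|^{j+1}dP_n^1\big)$.}

\prf{Proof.} Given $\wh M_0$, the mean of $\wh H_l$ is the Taylor polynomial of degree $R$ of $H_l$ at $\wh M_0$, evaluated at $M^\circ$. By (\ref{smooth}) and the choice of $R$, we get $\E\wh H_l=H_l(M^\circ)+\tO(n^{-1})$. Also, $\wh H_l$ differs from $H_l(M^\circ)+DH_l(M^\circ)[\wh M_1-M^\circ]$ by $\tO(n^{-\gamma})$ in root mean square, and $DH_l(M^\circ)[w]=-\ii lH_l(M^\circ)\,\mathrm{Im}(w/M^\circ)$. Since $\|b\|_\infty=\tO(n^{-\gamma/2})$, it follows that
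\begin{equation}\label{feature}
e^{\ii l\omega\mu_n(\bx)}\wh H_l(\bx)=e^{-\ii l\omega b(\bx)}-\ii l\zeta(\bx)+\varrho_l(\bx),\qquad
\zeta=\mathrm{Im}\{(\wh M_1-M^\circ)/M^\circ\}.
\end{equation}
Here, uniformly in $\bx$ and $l$,
\[
\E\zeta=0,\qquad\E\zeta^2=\tO(n^{-\gamma}),\qquad\E\varrho_l=\tO(n^{-1}),\qquad\E|\varrho_l|^2=\tO(n^{-2\gamma}).
\]
Each cell has mass $O(n^{\gamma-1})$. Lemma A.1 therefore gives $\zeta_B:=\int_B\zeta\,dP_n^1=\tO_P(n^{-1/2})$ and $\int_B\varrho_l\,dP_n^1=\tO_P(n^{-(1+\gamma)/2})$. Thus
\begin{equation}\label{U}
\int\indi_B\,e^{\ii l\omega y}\wh H_l\,dP_n^1=\chi(l\omega)\Big\{\int_Be^{-\ii l\omega b}dP_n^1-\ii l\zeta_B\Big\}+\tO_P(n^{-(1+\gamma)/2}).
\end{equation}
The statistic $\wh U_{B,l}$ differs from this integral by $\tO_P(n^{-1/2})$, so
\begin{equation}\label{chi}
\wh\chi_l=\chi(l\omega)\int e^{-\ii l\omega b}dP_n^1+\tO_P(n^{-1/2}),\qquad \wh U_{B,0}=P_n^1(B)+\tO_P(n^{-1/2}).
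\end{equation}

Put $v_B(e)=\sum_l\wh c_{B,l}e^{\ii l\omega e}$ and $\Lambda_B(u)=\int v_B(e-u)\,F_n(de)$. All derivatives of $\Lambda_B$ of fixed order are $\tO(1)$. Let $\bar b=(\int|b|^{j+1}dP_n^1)^{1/(j+1)}$, so that $\bar b=\tO(n^{-\gamma/2})$. By (\ref{chi}), the first constraints in (\ref{feas}) give $\int\Lambda_B^{(\nu)}(b)\,dP_n^1=\tO_P(n^{-1/2})$ for $0\le\nu\le j$. Taylor's formula at zero then yields
\[
|\Lambda_B^{(\nu)}(0)|\le\sum_{i=1}^{j-\nu}|\Lambda_B^{(\nu+i)}(0)|\,\bar b^{\,i}+\tO_P(n^{-1/2}+\bar b^{\,j+1-\nu}).
\]
By downward induction from $\nu=j$,
\begin{equation}\label{Lam}
\Lambda_B^{(\nu)}(0)=\tO_P(n^{-1/2}+\bar b^{\,j+1-\nu}),\qquad 0\le\nu\le j .
\end{equation}
The second constraints in (\ref{feas}) give $\sum_B\wh U_{B,0}\Lambda_B(0)=0$. Summing (\ref{U}) against $\wh c_{B,l}$, we obtain
\begin{align*}
\int\wh W_j\,dP_n^1={}&\sum_B\int_B\{\Lambda_B(b)-\Lambda_B(0)\}\,dP_n^1+\sum_B\{P_n^1(B)-\wh U_{B,0}\}\Lambda_B(0)\\
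&+m\sum_B\Lambda_B'(0)\zeta_B+\tO_P(n^{-(1+\gamma)/2}).
\end{align*}
By Taylor's formula and (\ref{Lam}), the first sum is $\tO_P(\bar b\,n^{-1/2}+\bar b^{\,j+1})$. The other two sums are $\tO_P(n^{-1}+\bar b\,n^{-1/2})$. Since $|b|\le Cm|\Delta|$, the lemma follows. \hfill$\square$

\stat{Lemma A.3.} \textsl{Suppose that $K<J$.}
\begin{itemize}
\item[a)] \textsl{There is a deterministic sequence $d_n=\tO(n^{-(1+\gamma)/2})$ such that the probability of the event $\{\wh\jmath=K,\ \int|\Delta|^{K+1}dP_n^1>d_n\}$ tends to zero.}
\item[b)] \textsl{Along an $s_1$-sequence, $\wh\jmath=K$ with probability tending to one.}
\end{itemize}

\prf{Proof.} As $K<J$, we have $(K+1)s\le d/2$. For large $n$ the set $\cH$ is therefore not empty. Its largest element is of order $n^{-1/d}$, and its smallest element $h_*$ satisfies $h_*^{(K+1)s}\asymp n^{-1/2-\gamma}$.

\stp{Step 1: the accuracy of $\wh E_h$.} The four blocks used are independent, so
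\[
E_h:=\E\wh E_h=(\E\delta)^2\,h^{-d}\sum_I\Big|\int_I\Delta\,dP_n^1\Big|^2 .
\]
Given $\wh M_0$ and $\wh M_1$, $\wh E_h$ is a two-sample $U$-statistic. Its kernel is $\tO(h^{-d})$ and vanishes unless both points lie in the same cube. Its conditional variance is thus $\tO(n^{-1}+n^{-2}h^{-d})$. Its conditional mean is a sum over the $h_0^{-d}$ cells of terms of size $\tO(h_0^d)$, so it has variance $\tO(n^{\gamma-1})$ by Lemma A.1. Since $h^d\le1/n$,
\[
\frac{(\Var\wh E_h)^{1/2}}{t_h}=\tO\big(n^{-1/2+3\gamma/2}\,h^{(K-1)s-d/2}\big).
\]
The right side is largest at $h_*$, where it is at most a negative power of $n$ by the last condition in (\ref{gamma}). Hence
\begin{equation}\label{acc}
\max_{h\in\cH}|\wh E_h-E_h|/t_h=o_P(1).
\end{equation}
Along an $s_1$-sequence, $E_h\le C\|\Delta\|_\infty^2=\tO(h_0^{2s_1})$. This is $o(\min_{h\in\cH}t_h)$ by the third condition in (\ref{gamma}), which proves b).

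\stp{Step 2: a tail bound for $\Delta$.} By equivalence of norms on polynomials, there is a power of two $N_0=N_0(d)$ with the following property. If a cube is divided into $N_0^d$ equal subcubes, a polynomial of degree at most $d$ varies on each subcube by at most half of its maximum modulus on the cube.

Let $I'$ be a dyadic cube of side $N_0h$, with $h\in\cH$. For large $n$ it lies in one cell, so on $I'$ the function $\Delta$ is within $Ch^s$ of such a polynomial. Writing $\Delta_I$ for the $P_n^1$-average of $\Delta$ over a cube $I$ of side $h$, we get
\[
\sup_{I'}|\Delta|\le2\max_{I\subset I'}|\Delta_I|+Ch^s .
\]
The density bounds give $E_h\asymp h^d\sum_I|\Delta_I|^2$. Therefore, for some constant $C_0$ and all $u\ge C_0h^s$,
\begin{equation}\label{tail}
P_n^1(|\Delta|>u)\le Ch^d\,\#\{I:|\Delta_I|>u/4\}\le CE_h/u^2 .
\end{equation}

\stp{Step 3: integration over the scales.} By (\ref{acc}), it suffices to bound $\int|\Delta|^{K+1}dP_n^1$ under the deterministic condition that $E_h\le2t_h$ for all $h\in\cH$. For $C_0h_*^s\le u\le\|\Delta\|_\infty$, take the largest $h\in\cH$ with $C_0h^s\le u$. Then $u/h^s=\tO(n^{\gamma s/d})$ by (\ref{smooth}). As $(K-1)s\le d/2$, inequality (\ref{tail}) gives
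\[
u^{K+1}P_n^1(|\Delta|>u)\le Cn^{-1/2-\gamma}(u/h^s)^{K-1}=\tO(n^{-(1+\gamma)/2}).
\]
Integrating against $du/u$ over this range costs a factor $O(\log n)$. The values $u<C_0h_*^s$ contribute $O(n^{-1/2-\gamma})$ to the moment. This proves a). \hfill$\square$

\stat{Lemma A.4.} \textsl{For fixed $j\ge1$, let $\sigma_{n,j}^2=\int(\varphi_n-\delta\wh W_j)^2dP_n$. Then $C^{-1}-o_P(1)\le\sigma_{n,j}^2\le V_j+o_P(1)$. If $P_n=P$ for all $n$, then $\sigma_{n,j}^2\to V_j$ in probability.}

\prf{Proof.} Let $Y_n=g_n(y)/p_n(\bz)$, and let $W^c_\circ=\sum_{B,l}c_{B,l}\indi_B(\bx)e^{\ii l\omega\epsilon}$. By (\ref{feature}), $\|W^c-W_\circ^c\|=\tO_P(n^{-\gamma/2})$ uniformly over $|c_{B,l}|\le m$.

Given $\cD_0,\dots,\cD_R$, the normalized least squares criterion is a quadratic in $\tO(1)$ variables. With probability tending to one, its coefficients are averages of terms of size $\tO(1)$. So it is uniformly within $o_P(1)$ of $\|\wh Y-W^c\|^2$. Since $\wh Y-Y_n\to0$ uniformly in probability,
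\begin{equation}\label{erm}
\|Y_n-\wh W_j\|\le\inf_{c\text{ feasible}}\|Y_n-W_\circ^c\|+o_P(1).
\end{equation}

We now build feasible competitors. For $v\in C_c^\infty$, let $v_{[m]}$ be the partial sum over $|l|\le m^2$ of the Fourier series of its $2\pi m$-periodization. The Fourier transform of $v$ decays faster than any power. So the coefficients are $O(1/m)$, and each derivative of $v_{[m]}$ is uniformly bounded and converges to that of $v$ uniformly on $[-\pi m,\pi m]$.

For a trigonometric polynomial with coefficients $c_l$, let $\wh L_\nu$ be the linear form $\sum_lc_l(\ii l\omega)^\nu\wh\chi_l$. By (\ref{chi}), $\wh L_\nu(v_{[m]})\to\int v^{(\nu)}dF$ in probability. For the dual functions, the matrix with entries $\wh L_\nu((w_i)_{[m]})$ thus tends to the identity. If $v$ satisfies (\ref{orth}) under $F$, we can therefore subtract $o_P(1)$ multiples of the $(w_i)_{[m]}$ from $v_{[m]}$ so that the first constraints in (\ref{feas}) hold exactly.

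Similarly, let $u$ be continuous with $\int u\,dP^1=0$. Replace it by its values at the centres of the boxes and subtract their $\wh U_{B,0}$-weighted mean, which is $o_P(1)$. The product of the two modified functions satisfies all of (\ref{feas}).

Hence, for any finite sum $W$ of such products $u(\bx)v(\epsilon)$, with probability tending to one there is a feasible $c$ with $\|W_\circ^c-W\|=o_P(1)$. These sums are dense in $\cW_j$, and $\|Y_n-W\|\to\|Y-W\|_{L^2(P^1)}$. So (\ref{erm}) gives
\begin{equation}\label{oracle}
\|Y_n-\wh W_j\|\le\|Y-W_j\|_{L^2(P^1)}+o_P(1).
\end{equation}
By (\ref{Lam}) with $\nu=0$, $\wh W_j$ is within $o_P(1)$ of a function with zero mean given $\bx$. Apply (\ref{var}) under $P_n$ to that function. Together with (\ref{oracle}) and $\E\varphi_n^2\to V_{\ipw}$, this proves the two bounds.

If $P_n=P$, then (\ref{Lam}) shows that each $v_B$ is moved into $\cV_j$ by $\tO_P(n^{-\gamma/2})$ multiples of the dual functions. Also $\sum_BP^1(B)v_B=\sum_B\{P^1(B)-\wh U_{B,0}\}v_B=\tO_P(n^{-1/2})$. So $\wh W_j$ is at distance $o_P(1)$ from $\cW_j$. Then (\ref{oracle}) is an equality up to $o_P(1)$, and the last claim follows. \hfill$\square$

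\prf{Proof of Theorem 3.1.} By (\ref{smooth}) and the second condition in (\ref{gamma}), $\|\Delta\|_\infty^{J+1}=\tO(n^{-1/2-\gamma})$. Lemmas A.2 and A.3(a) then give $\int\wh W_{\wh\jmath}\,dP_n^1=o_P(n^{-1/2})$, whichever order is selected. By Chebyshev's inequality the truncation is inactive with probability tending to one. The blocks contain $o(n)$ observations, so Proposition 3.1 yields
\[
\sqrt n(\wh\theta-\theta_n)=n^{-1/2}\sum_{i\in\cD}\{\varphi_{n,i}-\delta_i\wh W_{\wh\jmath}(\bx_i,y_i)\}+o_P(1).
\]
Both $\wh\jmath$ and $\wh W_{\wh\jmath}$ depend only on the blocks. Given the blocks, the summands are independent, identically distributed and bounded by $\tO(1)$. They have mean $o_P(n^{-1/2})$ and second moment $\sigma^2_{n,\wh\jmath}$.

By Lemma A.4 and the Berry--Esseen theorem, the conditional distribution function of the leading term is uniformly within $o_P(1)$ of that of $N(0,\sigma_{n,\wh\jmath}^2)$. Chebyshev's inequality and Proposition 3.1 give $\wh\sigma^2-\sigma^2_{n,\wh\jmath}=o_P(1)$. Part a) now follows from Lemma A.4, since $V_K\le V_J$ and $\cR$ is continuous and nondecreasing. Part b) follows in the same way, using Lemma A.3(b). \hfill$\square$

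\subsection{Proofs of the lower bounds}

Let $j=J$ for Theorem 4.1 and $j=K$ for Theorem 4.2. We first collect what the two proofs share. The propensity is never perturbed.

\stp{The least favourable direction.} Under \textbf{B}, integration by parts shows that the linearly independent functions $f^{(\nu)}/f$, $0\le\nu\le j$, lie in $\cV_j^\perp$. They therefore span it. With $g_0(\bx)=\E\{g(y)\mid\bx\}$, let $S_0(\bx)=r(\bz)+\{g_0(\bx)-r(\bz)\}/p(\bz)$, which is bounded and centred. For centred $S_1\in L^2(F)$ and bounded $k_\nu$, put
\[
S_*(\bx,e)=S_1(e)+\sum_{\nu=1}^jk_\nu(\bx)\frac{f^{(\nu)}(e)}{f(e)},\qquad S=S_0+S_*,\qquad S_{\rm obs}=\delta S+(1-\delta)r(\bz).
\]
Then $S_{\rm obs}$ is the conditional mean of $S$ given the observed data. Set $\mathcal I=\E S_{\rm obs}^2$ and $\dot\theta=\E\{g(y)S\}=\E(\varphi S_{\rm obs})$.

Take $S_1=\Pi_j\bar g/\bar p$ and $\sum_\nu k_\nu f^{(\nu)}/f=(g_\bx-g_0(\bx)-\Pi_jg_\bx)/p(\bz)$. Then $S_{\rm obs}=\varphi-\delta W_j$, so $\mathcal I=\dot\theta=V_j$ by (\ref{proj}). By approximation in $L^2$, we can instead choose $S_1$ and the $k_\nu$ bounded and smooth with bounded derivatives, with $S_1$ centred, $\dot\theta>0$, and $\dot\theta^2/\mathcal I$ as close to $V_j$ as we wish. Fix such a choice. For $t\in\real$ put $\tau=t/\sqrt n$. In all the constructions the covariate law is $(1+\tau S_0)P_\bx$.

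\stp{The parameter.} If $Q_n$ and $Q_n'$ tend weakly to $Q_y$, then \textbf{A3} and the mean value theorem give
\begin{equation}\label{expand}
\bbe(Q_n')-\bbe(Q_n)=-\{A^{-1}+o(1)\}\int\Psi(y,\bbe(Q_n))\,d(Q_n'-Q_n).
\end{equation}

\stp{The case $j=1$.} Use the regression function $\mu-\tau k_1$ and the error density $(1+\tau S_1)f$. This is an $s$-sequence. Given $\bx$, the residual $y-\mu(\bx)$ has density $f(1+\tau S_*)+O(\tau^2f^*)$. The observed data model is thus differentiable in quadratic mean, with score $S_{\rm obs}$. By (\ref{expand}), the parameter is $\theta+\tau\dot\theta+o(\tau)$. When $j=1$, this submodel replaces the priors built below.

\stp{A moment perturbation.} For $j\ge2$ and large $\lambda$, put $a=(\lambda/n)^{1/(2j)}$. Let $G$ be the law of $\cos2\pi w$ with $w$ uniform on $[0,1]$. Choose polynomials $\pi_1,\dots,\pi_j$ with $\int\xi^i\pi_\nu\,dG=(-1)^\nu\nu!\,\indi\{i=\nu\}$ for $0\le i\le j$, and set
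\[
\sigma_\bx(\xi)=\sum_{\nu=1}^jk_\nu(\bx)a^{-\nu}\pi_\nu(\xi),\qquad G_{t,\bx}=(1+\tau\sigma_\bx)G .
\]
Since $|\tau\sigma_\bx|\le C|t|\lambda^{-1/2}$, this is a probability measure for large $\lambda$. By Taylor's formula, for $u\in C^{j+1}$,
\begin{equation}\label{mom}
\int u(-a\xi)\,\sigma_\bx(\xi)\,dG=\sum_{\nu=1}^jk_\nu(\bx)u^{(\nu)}(0)+O\Big(a\sup_{[-a,a]}|u^{(j+1)}|\Big).
\end{equation}

\prf{Proof of Theorem 4.1.} Let $J\ge2$, so that $s\le d/(2J)$. Partition $[0,1]^d$ into cubes $I$ of side $h$, with $h^d\asymp1/(\lambda n)$ and centres $\bx_I$. Let $0\le\phi_I\le1$ be smooth, supported in $I$, and equal to one except within $h/\lambda$ of the boundary of $I$. Under the prior indexed by $t$, the error density is $f_t=(1+\tau S_1)f$ and the regression function is
\[
\mu+a\sum_I\xi_I\phi_I,\qquad \xi_I\sim G_{t,\bx_I}\ \text{ independent}.
\]
The perturbation has H\"older norm at most $Ca(\lambda/h)^s\le C\lambda^C$. For fixed $\lambda$, the priors shrink to $P$ as $n\to\infty$. Since the limit in $L$ is outermost, a diagonal argument shows that it suffices to prove the bound along sequences with $n\to\infty$, $\lambda\to\infty$ and $\lambda\le\log n$. Let $\mathbf P_{n,t}$ be the law of the sample after integrating over the prior.

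The indicators and the observed covariates contribute the factor $\prod_i[1+\tau\{\delta_iS_0(\bx_i)+(1-\delta_i)r(\bz_i)\}]$ to $d\mathbf P_{n,t}/d\mathbf P_{n,0}$. Given them, different cubes are independent. In a cube with $N$ complete cases, the residuals $e_i=y_i-\mu(\bx_i)$ have density
\[
q_t(e_1,\dots,e_N)=\int\prod_{i=1}^Nf_t\{e_i-a\xi\phi_I(\bx_i)\}\,G_{t,\bx_I}(d\xi).
\]
By (\ref{mom}), $|q_t-q_0|\le C^N|\tau|\prod f^*(e_i)$, while $q_0\ge\prod f_*(e_i)$. The chi-square divergence is therefore at most $C^N\tau^2$. Its expected sum over the cubes with $N\ge2$ is at most
\[
\tau^2h^{-d}\sum_{N\ge2}\frac{(Cnh^d)^N}{N!}=O(1/\lambda).
\]
The product of the likelihood ratios of these cubes thus tends to one in probability. They contain $o_P(n)$ observations.

For $N=1$, (\ref{mom}) gives
\[
q_t-q_0=\tau\Big\{S_1f+\sum_\nu k_\nu(\bx_I)\phi_I^\nu(\bx)f^{(\nu)}+o(1)f^*\Big\}.
\]
By dominated convergence, $(q_t-q_0)/(\tau\sqrt{q_0})\to S_*\sqrt f$ in $L^2(P_\bx\otimes de)$. The usual expansion of the logarithm and Lindeberg's theorem now show that $(\mathbf P_{n,t})$ is locally asymptotically normal with information $\mathcal I$.

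Let $Q_{t,\xi}$ be the law of $y$ given the $\xi_I$, and let $\overline Q_t$ be its prior mean. The last display gives
\[
\int\Psi(y,\bbe(\overline Q_0))\,d(\overline Q_t-\overline Q_0)=\tau\,\E\{\Psi(y,\bbe_0)S\}+o(\tau).
\]
By independence, $\int\Psi(y,\bbe(\overline Q_0))\,dQ_{t,\xi}$ has prior variance $O(h^d)=o(1/n)$. So (\ref{expand}) yields $T_\rho(Q_{t,\xi})=T_\rho(\overline Q_0)+\tau\dot\theta+o_P(n^{-1/2})$.

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a locally asymptotically normal family with information $\mathcal I$, and targets $\theta_n(t)=\theta_n(0)+t\dot\theta/\sqrt n$, it states that all estimators satisfy
\[
\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\ \E_{\mathbf P_{n,t}}\ell\{\sqrt n(T_n-\theta_n(t))\}\ge\cR(\dot\theta^2/\mathcal I).
\]
A maximum risk dominates every Bayes risk, and $\ell$ is bounded and uniformly continuous. Letting $\dot\theta^2/\mathcal I\to V_J$ proves the lower bound. Theorem 3.1(a) holds along every $s$-sequence, so it gives the matching upper bound for each $L$. \hfill$\square$

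\prf{Proof of Theorem 4.2.} a) Fix $u>0$ and $t>u/\dot\theta$, and suppose that $K\ge2$. The alternatives must now be hard to distinguish from $P$ itself. The previous prior is unsuitable, because its amplitude vanishes on a fixed grid. We use a random field whose law at every point is prescribed, and compensate for it in the error law. Keep $\lambda$ fixed and large; the constants $C$ below do not depend on it. Note that $\tau\le Ca^2$ and $a^{K+1}=o(\tau)$.

\stp{Step 1: the regression function.} Partition $[0,1]^d$ into cubes $I$ of side $h$, with $h^d\asymp(\lambda n^2a^4)^{-1}$. Then $nh^d\le C/\lambda$. Let $\phi_I$ now be a smooth bump equal to one on $I$ and supported in the concentric cube of side $2h$. With independent $w_I$, uniform on $[0,1]$, put $X(\bx)=\sum_Iw_I\phi_I(\bx)$. At each $\bx$ some $\phi_I$ equals one, so $X(\bx)$ is exactly uniform modulo one.

Let $\Theta_\bx$ be the inverse of $w\mapsto w+\tau\int_0^w\sigma_\bx(\cos2\pi v)\,dv$. It commutes with integer translations, and its derivatives in $(\bx,w)$ of each positive order are bounded. Take the regression function $\mu+\beta$, where
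\[
\beta(\bx)=a\cos\{2\pi\Theta_\bx(X(\bx))\}.
\]
Then $\beta(\bx)/a$ has law $G_{t,\bx}$ for every $\bx$. The restrictions of $\beta$ to sets more than $2h$ apart in the maximum norm are independent. Moreover,
\[
\|\beta\|_s\le Cah^{-s}\le C\lambda^C\,n^{\{4(K-1)s/d-1\}/(2K)},
\]
which is bounded in $n$ because $(K-1)s\le d/4$.

\stp{Step 2: the error law.} Let $\sum_\nu c_\nu w^\nu$ be the power series of $1/\int e^{-w\xi}\,dG$, so that $c_0=1$ and $c_1=0$. The function
\[
\wt f=\sum_{\nu=0}^Kc_\nu a^\nu f^{(\nu)}+\tau S_1f
\]
has integral one. Call $e$ \emph{good} if $f^*(e)\le f_*(e)/a$. For large $n$ and good $e$, $\wt f$ is positive on $[e-1,e+1]$. By \textbf{B}, the integral of $f^*$ over the other points is $O(n^{-2})$. Take as error density the positive part of $\wt f$, divided by its integral, which is $1+O(n^{-2})$.

The resulting prior is supported in $\cU_s(\eta_n,L)$ for some $\eta_n\to0$ and $L<\infty$. Let $\mathbf P_n$ be the law of the sample after integrating over it.

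\stp{Step 3: one observation.} Let $q(e\mid\bx)$ be the density of a single residual $y-\mu(\bx)$ under $\mathbf P_n$. It is at most $Cf^*(e)$. For good $e$, it equals $\int\wt f(e-a\xi)\,G_{t,\bx}(d\xi)$ up to the normalizing factor.

Expand each $f^{(\nu)}(e-a\xi)$ to order $K-\nu$. By the choice of the $c_\nu$, the sum over $\nu$ integrates against $G$ to $f+O(a^{K+1}f^*)$. Against $\tau\sigma_\bx G$, the term $\nu=0$ is given by (\ref{mom}), and the terms $\nu\ge2$ are $O(\tau af^*)$. The last term of $\wt f$ integrates against $G_{t,\bx}$ to $\tau S_1f+O(\tau af^*)$. Hence, for good $e$,
\begin{equation}\label{one}
q(e\mid\bx)=f(e)\{1+\tau S_*(\bx,e)\}+o(\tau)f^*(e).
\end{equation}
By dominated convergence, $(\sqrt q-\sqrt f)/\tau\to S_*\sqrt f/2$ in $L^2(P_\bx\otimes de)$.

Let $\mathbf Q_n$ be the law of $n$ independent observations with covariate law $(1+\tau S_0)P_\bx$, propensity $p$ and residual density $q$. Its log-likelihood ratio with respect to $P^{\otimes n}$ therefore tends in law, under $P$, to $N(-t^2\mathcal I/2,\,t^2\mathcal I)$.

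Let $Q_\beta$ be the law of $y$ given the field. By (\ref{one}), $\int\Psi(y,\bbe_0)\,dQ_\beta$ has prior mean $\tau\,\E\{\Psi(y,\bbe_0)S\}+o(\tau)$. Its prior variance is $o(h^d)=o(1/n)$, because the dependence has range $2h$, $\|\beta\|_\infty\to0$ and $\Psi$ is uniformly continuous. So (\ref{expand}) gives
\begin{equation}\label{shift}
T_\rho(Q_\beta)=\theta+\tau\dot\theta+o_P(n^{-1/2}).
\end{equation}

\stp{Step 4: the dependence is almost undetectable.} The indicators and observed covariates have the same law under $\mathbf P_n$ and $\mathbf Q_n$. Condition on them, and join two complete cases if they are at distance at most $2h$. Under both laws the connected components have independent residuals, and the two laws agree on components of size one.

For good $e$ we have $\wt f\{e-\beta(\bx)\}=f(e)-\beta(\bx)f'(e)+O(a^2f^*(e))$. Also $\E\beta(\bx)=-\tau k_1(\bx)=O(a^2)$. So, on a component of size $N$ and at good arguments, both joint densities equal
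\[
\prod_{i=1}^Nf(e_i)+O\Big(C^Na^2\prod_{i=1}^Nf^*(e_i)\Big).
\]
The remaining arguments have probability $O(Nn^{-2})$ under both laws. The squared Hellinger distance on the component is therefore at most $C^Na^4$.

Squared Hellinger distances are subadditive over independent components. A component of size $N$ contains one of the $N^{N-2}$ trees on its vertices. After averaging over the covariates, the squared Hellinger distance between $\mathbf P_n$ and $\mathbf Q_n$ is thus at most
\[
a^4\sum_{N\ge2}C^N\,\frac{n^N}{N!}\,N^{N-2}(Ch^d)^{N-1}\le Cn^2h^da^4\le C/\lambda .
\]
The series converges because $nh^d\le C/\lambda$ and $\lambda$ is large. Hence $\|\mathbf P_n-\mathbf Q_n\|_{\rm TV}\le C\lambda^{-1/2}$ for large $n$.

\stp{Step 5: testing.} Let $\Omega_n=\{\sqrt n(U_n-\theta)\ge u\}$. Honesty along all $s$-sequences implies honesty uniformly over the support of the prior. By (\ref{shift}) and $t\dot\theta>u$, we get $\liminf\mathbf P_n(\Omega_n)\ge1-\alpha$. So $\liminf\mathbf Q_n(\Omega_n)\ge1-\alpha-C\lambda^{-1/2}$. The Neyman--Pearson lemma and the limit law in Step 3 give
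\[
\liminf_n\mathbb P_P(\Omega_n)\ge\Phi\big\{\Phi^{-1}(1-\alpha-C\lambda^{-1/2})-t\sqrt{\mathcal I}\big\}.
\]
For $K=1$, the smooth submodel gives the same inequality without the term in $\lambda$. Now let $\lambda\to\infty$, then $t\downarrow u/\dot\theta$, and finally $\dot\theta^2/\mathcal I\to V_K$. Lower confidence bounds are treated by changing the sign of $t$.

b) Apply a) with $\alpha=1/2$ to both tails. This gives $\liminf_n\mathbb P_P(\sqrt n|T_n-\theta|\ge u)\ge\mathbb P(\sqrt{V_K}|Z|\ge u)$ for all $u>0$. Integrate against $d\ell(u)$ on $(0,\infty)$ and use Fatou's lemma.

c) Honesty and median unbiasedness follow from Theorem 3.1(a), and the equalities from Theorem 3.1(b). \hfill$\square$

\end{document}
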